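# The Cold Start Is Additive: Realizable Transfer Active Learning with Finite Star Number

Claude

*Autonomous unpublished manuscript*

***Abstract*—Transfer learning is often proposed as a cure for an active learner's cold start, the stage at which it has no informative label to ask for. Existing theory allows that stage to recur at every level of accuracy. Its general label bounds multiply the cost of a blind search, measured by the star number $s$, by the number of bits to be learned. In this paper, we show that the two costs add. For every binary class of finite star number and every realizable target, a learner reaches expected error $\varepsilon$ with $\frac54 b+O(s^2\log 2s)$ expected label queries, where $2^{-b}$ is the probability that a source-derived prior assigns to $\varepsilon$-accurate classifiers. Up to the factor $\frac54$ and the additive term, a suitable prior matches any transfer method, even one that asks arbitrary yes/no questions. In VC dimension $d$, a source classifier of unknown target error $\Delta$ gives the same bound with $b=d\log_2(1+\Delta/\varepsilon)$. For every class with no infinite star tree and every known marginal, we also determine the optimal exponential rate of realizable active learning within a factor of 1.233. Our results concern labels, not running time.**

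## I. Introduction

An active learner does well when it can find a point whose label is uncertain, because the answer then supplies a sizable fraction of a bit. It does badly when every single label is predictable although the target is still unknown, as happens before it has seen an example of a rare class. It must then search blindly. This is the *cold start* problem.

Kale and Liu [1] proposed to shorten the cold start by biasing the learner with data from a related *source* task. They proved an error bound for a conservative, importance weighted learner and left two questions open. Can a transfer-initialized learner query aggressively without sampling bias? Can it avoid the permanent error that a poor source introduces? Both lead to a more basic question: *is the cold start a bounded expense, or can it keep returning as the learner becomes more accurate?*

The known general bounds allow it to return. The longest blind search that a class can force is its *star number* $s$. In the realizable case, finite $s$ is necessary and sufficient for distribution-free label complexity logarithmic in $1/\varepsilon$ [2]. The bounds that establish this charge about $s$ labels for each halving of the error. Under that accounting, we cannot tell whether a bit supplied by the source is worth one label or $s$ labels.

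In this paper, we prove that for realizable targets and finite $s$, blind search costs only $O(s^2\log 2s)$ expected queries over the entire run, whatever the pool size, the accuracy and the prior. All other queries deliver information at a price of at most $\frac54$ labels per bit. The resulting learner accepts any bias from the source and still recovers every label of its pool, so it has neither sampling bias nor permanent transfer error. To our knowledge, the bound is new even without a source: it lowers the coefficient of $\log(1/\varepsilon)$ from about $s$ to $\frac54d$. We then extend the asymptotic conclusion to classes with no infinite star tree, given the marginal, and close with lower bounds.

## II. Related Work

For a pool with $N$ possible labelings, the halving algorithm of [3], [4] uses $O((s/\log s)\log N)$ queries. That bound is stated for the extended teaching dimension, whose maximum over pools is the star number [2]. For the extended teaching dimension of a single pool, the product form is tight. [2] bounds the realizable minimax label complexity above by $O(\min\{s,d/\varepsilon,sd/\log s\}\log(1/\varepsilon))$ and, for infinite classes, below by $\Omega(\min\{s,1/\varepsilon\}+d+\log(1/\varepsilon))$. Bounds based on the splitting index [5] are also products. [6] shows that greedy querying approximates the best strategy, but does not bound that strategy by the entropy.

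Additive bounds are known for particular families. [7] gives entropy plus two queries for thresholds, [8] designs other question sets with small redundancy, and [9] obtains additive bounds for axis-aligned decision trees of constant size. [10] shows that metric entropy governs learning from *arbitrary* yes/no questions. [11] shows that exponential universal rates are possible exactly when the class has no infinite star tree, and leaves the constant in the exponent distribution-dependent. [12] studies transfer through a learned prior and obtains $o(1/\varepsilon)$ expected labels.

Our proofs use several existing ideas. Lemma 1 collects standard consequences of a finite star number [2], [13]. Growing a star by repeatedly passing to a subset is the Erdős–Szekeres argument, which [14] applies to the eluder dimension. Comparing a hidden variable with an independent copy through Pinsker's inequality follows [15]. Decomposing a class into countably many easy subclasses follows [16]. The new ingredient is the potential argument of Lemma 2, which bounds the total amount of blind search.

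## III. Methodology

We first describe what the source provides and what the learner may ask. We then give the algorithm and its analysis. Logarithms are to base 2 unless written $\ln$. Let $\varphi$ be the binary entropy function and

$$c_0=1/\varphi(1/4)<1.233 .$$

Throughout, $c$ is any fixed constant larger than $c_0$, such as $5/4$. Constants in the query bounds depend only on $c$. We make the usual measurability assumptions.

### A. Transfer learning framework

The target domain consists of a distribution $\mathcal D_T$ on $\mathcal X$ and a labeling function $f_T:\mathcal X\to\{\pm1\}$. Write $\mathrm{err}_T(g)=\mathcal D_T\{g\ne f_T\}$. We assume that the target is *realizable* by the class $\mathcal H$, meaning $\inf_{h\in\mathcal H}\mathrm{err}_T(h)=0$. Almost surely, the labels of any finite sample then agree with some member of $\mathcal H$.

We assume nothing about the source, and we condition on its data. It enters through a classifier $h_S$ or through a *prior* $\pi$, a distribution over arbitrary classifiers. For $h_S\in\mathcal H$, the standard adaptation bound [17] relates $\Delta=\mathrm{err}_T(h_S)$ to the quantities used in [1]:

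$$\Delta\le \mathrm{err}_S(h_S)+\tfrac12d_{\mathcal H\Delta\mathcal H}(\mathcal D_S,\mathcal D_T)+\epsilon^*_{ST}. \tag{1}$$

Here $\frac12d_{\mathcal H\Delta\mathcal H}$ is the largest difference between the source and target probabilities that two hypotheses disagree, and $\epsilon^*_{ST}=\inf_{h\in\mathcal H}(\mathrm{err}_S(h)+\mathrm{err}_T(h))$.

### B. Active learning framework

The learner draws a finite unlabeled pool $X$ and queries its labels adaptively. The *version space* $V$ consists of the hypotheses consistent with the answers so far. The set $\mathrm{DIS}(V)$ contains the points on which two members of $V$ disagree. On a finite pool, we identify hypotheses that give the same labeling.

A *star* of size $j$ consists of points $x_1,\dots,x_j$, reference labels $y_1,\dots,y_j$ and hypotheses $h_1,\dots,h_j$ such that $h_i(x_l)\ne y_l$ exactly when $i=l$. The *star number* is the supremum of the sizes of stars. We do not require the reference labeling to belong to the class, which changes the definition in [2] by at most one. We write $d$ for the VC dimension and take $d\ge1$. Every shattered set carries a star, so $d\le s$.

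**Lemma 1.** *Let $V$ have star number at most $s$ and VC dimension at most $d$.*

*(a) On a finite pool, each $h\in V$ has a teaching set $T(h)$ of at most $s$ points, on which no other member of $V$ agrees with $h$.*

*(b) If $t$ independent points from a distribution $\nu$ are labeled by $f\in V$, the resulting version space $V'$ satisfies $\mathbb E\,\nu(\mathrm{DIS}(V'))\le s/(t+1)$.*

*(c) On a finite pool, at most $\min\{(es)^r,(sr+1)^d\}$ members of $V$ lie within Hamming distance $r$ of any labeling $g$, for each integer $r\ge0$.*

*Proof.* (a) A minimal teaching set is a star with reference labeling $h$.

(b) Among $t+1$ points, those whose labels are not implied by the other $t$ form a star. By symmetry, the last point is one of them with probability at most $s/(t+1)$.

(c) Consider the sets on which these members differ from $g$, and take a minimal subfamily with the same union. Each of its sets contains a point that the others miss. These points form a star, so the union has at most $sr$ points. Counting its subsets of size at most $r$ gives the first bound, and Sauer's lemma gives the second. ∎

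### C. Transfer active learning

Fix a finite pool $X$ and a set $H$ of labelings with star number at most $s$. For now, suppose that the target $f$ is drawn from a known distribution $\mu$ with full support on $H$. Theorem 1 will remove this assumption. Probabilities below are conditional on the queries and answers so far.

The algorithm takes an integer $k\ge1$ and a number $\gamma\in(0,1/2]$, and sets

$$\beta=\frac{1-\gamma}{12k-8}.$$

The additive bound uses $k=1$, for which $\beta$ is just below $1/4$ when $\gamma$ is small.

A point is *balanced* if both of its labels have probability at least $\beta$. The learner is *cold* if no point is balanced. In that case every point has a *default* label $y(x)$ with $\mathbb P\{f(x)\ne y(x)\}<\beta$.

**Definition 1.** *For $b\in\{\pm1\}$ and $A\subseteq X$, a **$b$-star of $(V,A)$** is a star with points in $A\cap\mathrm{DIS}(V)$, hypotheses in $V$, and all reference labels equal to $b$. Let $s_b(V,A)$ be the largest size of one. The **rank** of $A$ is*

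$$\rho(V,A)=\begin{cases}0& A\cap\mathrm{DIS}(V)=\emptyset,\\ k+s_{+1}(V,A)+s_{-1}(V,A)&\text{otherwise.}\end{cases}$$

The rank is at most $k+2s$, and it cannot increase when $V$ or $A$ shrinks. The algorithm only needs to know whether a rank is zero.

The run is divided into *phases*. Fix the teaching sets $T(h)$ for $H$ once. At the start of a phase we have $|V|\ge2$, so $T(f)\cap\mathrm{DIS}(V)$ is nonempty. Let $\xi$ be a uniformly random element of this set. The learner never observes $\xi$, but it knows the joint posterior of $(f,\xi)$. It maintains a partition of $X$ into *cells*, and $Z$ denotes the cell containing $\xi$.

When the learner is cold, it performs a *batch* of three steps.

**Plan.** Consider each cell $A$ of positive rank with $p_A=\mathbb P\{Z=A\}>0$, and call these cells *planned*. Choose $b$ with $\mathbb P\{y(\xi)=b\mid Z=A\}\ge1/2$. Let $\nu$ be the law of $\xi$ given $Z=A$ and $y(\xi)=b$, and let $B_0=\{x\in A:y(x)=b\}$. For $j=1,\dots,k$, look for $h_j\in V$ and $x_j\in B_{j-1}$ with

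$$h_j(x_j)\ne b,\qquad h_j(x_i)=b\ \ (i<j),\qquad \nu\{h_j\ne b\}\le\frac1{2k}. \tag{2}$$

If they exist, set $B_j=\{x\in B_{j-1}:h_j(x)=b\}$. Otherwise stop. With $J$ the number of successful steps, define

$$B_A=B_J,\qquad \lambda_A=\sum_{j\le J}\delta_{x_j}+2k\,\mathbb 1\{J<k\}\,\nu .$$

**Query.** Let $\lambda=\sum_Ap_A\lambda_A$, a measure of mass at most $3k$. Perform $\lceil\log(48k/\gamma)\rceil$ rounds. In each, query $2s$ independent points from $\lambda$ conditioned on the current disagreement region, unless that region has $\lambda$-measure zero. Let $Y$ be the transcript of the batch and $V'$ the new version space.

**Split.** Let $W=\{x:h(x)\ne y(x)\text{ for some }h\in V'\}$. Call a planned cell *quiet* if $\lambda_A(W)<1$. Split a quiet cell into $B_A$ and $A\setminus B_A$ if

$$q_A:=\mathbb P\{\xi\in B_A\mid Z=A,\,Y\}\ge\gamma/64 .$$

Cells of posterior probability zero are left alone.

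**Algorithm 1** Binary search with batches

1. **while** $|V|\ge2$ **do**
2. &emsp;Start a phase: define a new $\xi$ and reset the partition to $\{X\}$
3. &emsp;**while** $\mathbb P\{\rho(V,Z)>0\}\ge1/2$ **do**
4. &emsp;&emsp;**if** some point is balanced **then** query it
5. &emsp;&emsp;**else** perform a batch
6. &emsp;**end while**
7. **end while**
8. **return** the remaining member of $V$

### D. Label complexity bounds

The main step shows that every batch either reveals information about $Z$ or is likely to move $\xi$ into a cell of lower rank. We measure both effects by

$$\Phi=\mathrm{Ent}(Z)+\frac ak\,\mathbb E\,\rho(V,Z),\qquad a=1+\ln\frac{64e}{\gamma},$$

where $\mathrm{Ent}$ is posterior entropy in nats. The entropy of the target does not appear in $\Phi$.

**Lemma 2.** *A balanced query does not increase $\Phi$ in expectation. A batch decreases $\Phi$ by at least $\gamma^2/512$ in expectation.*

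*Proof.* The first claim holds because conditioning does not increase expected entropy and ranks are monotone. Now consider a batch.

*Quiet cells lose rank.* We claim that every quiet cell satisfies

$$\rho(V',B_A)\le\rho(V,A)-k. \tag{3}$$

Since $\lambda_A(W)<1$, no $x_j$ lies in $W$. Hence all members of $V'$ give every $x_j$ the label $b$.

Suppose $J=k$. The pairs $(x_j,h_j)$ form a $b$-star of $(V,A)$. Indeed, $h_j(x_i)=b$ holds for $i<j$ by (2), and for $i>j$ because $x_i\in B_j$. Also $x_j\in\mathrm{DIS}(V)$, because $h_j$ departs from the default there. Every $h_j$ equals $b$ on $B_A$, so these $k$ pairs can be appended to any $b$-star of $(V',B_A)$. Thus $s_b$ falls by at least $k$, which gives (3).

Suppose $J<k$. Every $h\in V'$ has $\nu\{h\ne b\}\le\nu(W)<1/(2k)$. The search (2) failed at step $J+1$, so every such $h$ equals $b$ throughout $B_A$. Hence $\rho(V',B_A)=0$, and (3) follows from $\rho(V,A)\ge k$.

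*An independent cell is often quiet.* By Lemma 1(b), each round at least halves the expected $\lambda$-measure of the disagreement region. Therefore $\mathbb E\,\lambda(\mathrm{DIS}(V'))\le\gamma/16$. Moreover,

$$W\subseteq\{x:f(x)\ne y(x)\}\cup\mathrm{DIS}(V').$$

Let $Z'$ have the law of $Z$ before the batch and be independent of everything else. Write $|\lambda_A|$ for the mass of $\lambda_A$. Markov's inequality gives

$$\mathbb P\{Z'\text{ is planned and not quiet}\}\le\sum_Ap_A\,\mathbb E\,\lambda_A(W)\le\beta\sum_Ap_A|\lambda_A|+\frac\gamma{16}. \tag{4}$$

*So is the true cell, unless the batch reveals information about it.* Let $I$ be the mutual information, in nats, between $Y$ and the unsplit cell $Z$. Whether a cell is quiet is determined by $Y$. By Pinsker's inequality, (4) holds with $Z$ in place of $Z'$ after adding $\sqrt{I/2}$.

By (2), $\mathbb P\{\xi\in B_A\mid Z=A\}\ge\frac12(1-\frac J{2k})$. It follows that

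$$\mathbb P\{\xi\in B_A\mid Z=A\}-\beta|\lambda_A|\ge\gamma/4. \tag{5}$$

To see this for $J=k$, note that the first term is at least $1/4$ and $\beta k\le(1-\gamma)/4$. For $J<k$, the first term is at least $\frac14+\frac1{4k}$, while

$$\beta|\lambda_A|\le\beta(3k-1)=(1-\gamma)\Big(\frac14+\frac1{12k-8}\Big)\le(1-\gamma)\Big(\frac14+\frac1{4k}\Big).$$

The planned cells have total probability at least $1/2$ by Step 3. Combining this with (4) and (5),

$$\mathbb P\{Z\text{ is quiet and }\xi\in B_Z\}\ge\frac\gamma8-\frac\gamma{16}-\sqrt{I/2}.$$

Let $G$ be the event that $Z$ is split and $\xi\in B_Z$. Quiet cells with $q_A<\gamma/64$ contribute at most $\gamma/64$ to the last probability, so

$$\mathbb P(G)\ge\frac{3\gamma}{64}-\sqrt{I/2}. \tag{6}$$

*The potential falls.* Observing $Y$ lowers the expected entropy of $Z$ by $I$. Splitting $A$ adds the posterior probability of $A$ times the binary entropy of $q_A$. In nats, that entropy is at most $q_A\ln(e/q_A)\le(a-1)q_A$. So the splits add at most $(a-1)\mathbb P(G)$ in expectation. By (3), the expected rank falls by at least $k\,\mathbb P(G)$.

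In total, $\Phi$ falls by at least $I+\mathbb P(G)$ in expectation. Either $I\ge\gamma^2/512$, or (6) gives $\mathbb P(G)\ge\gamma/64$. ∎

**Theorem 1.** *Let $H$ be a set of labelings of a finite pool, with star number at most $s$. Let $w$ assign positive weights to $H$ with $\sum_hw(h)\le1$, and let $c\le R\le cs/\log 2s$. There is a randomized learner that always identifies the target $f\in H$ and, for every $f\in H$, makes at most*

$$R\log\frac1{w(f)}+O\!\Big(\frac{s^2\log 2s}{R}\Big)$$

*queries in expectation. In particular, $\frac54\log(1/w(f))+O(s^2\log 2s)$ queries suffice.*

*Proof.* We first count the queries of Algorithm 1 when $f\sim\mu$.

The potential is nonnegative and starts each phase at no more than $a(1+2s/k)$. By Lemma 2, a phase contains $O_\gamma(1+s/k)$ batches in expectation, given its starting state. Each balanced query shrinks $V$, so every phase ends almost surely.

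Let $\ell$ and $\ell'$ be the sizes of $T(f)\cap\mathrm{DIS}(V)$ at the start and end of a phase. At the end, $\xi\in\mathrm{DIS}(V)$ has probability at most $1/2$. Given $f$ and the starting state, the transcript of the phase is independent of $\xi$. Hence $\mathbb E[\ell'/\ell]\le1/2$. The harmonic sum $\sum_{i\le\ell}1/i$ falls by at least $1-\ell'/\ell$ during the phase, and so by at least $1/2$ in expectation. Initially $\ell\le s$, so the expected number of phases is at most $2(1+\ln s)$.

A balanced query lowers the posterior entropy of $f$ by at least $\varphi(\beta)$ bits in expectation, and a batch does not raise it in expectation. Each batch has $O_\gamma(s\log 2k)$ queries. The expected total is therefore at most

$$\frac{\mathbb E_\mu\log(1/\mu(f))}{\varphi(\beta)}+O_\gamma\big((1+s/k)\,s\log(2k)\log(2s)\big). \tag{7}$$

Fix $\gamma$ so that $1/\varphi((1-\gamma)/4)\le c$. Take the largest $k$ with $1/\varphi(\beta)\le R$. Since $1/\varphi(\beta)=\Theta(k/\log 2k)$, we have $R=\Theta(k/\log 2k)$ and $k=O(s)$. The second term of (7) is then at most some $K=O(s^2\log(2s)/R)$ that does not depend on $\mu$.

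Now consider a finite zero-sum game. One player picks $f\in H$. The other picks a decision tree that identifies every member of $H$ without repeating a query, and pays the depth of $f$ minus $R\log(1/w(f))$. By Gibbs' inequality,

$$\mathbb E_\mu\log(1/\mu(f))\le\mathbb E_\mu\log(1/w(f)).$$

So against every $\mu$ with full support, fixing the coins of Algorithm 1 gives a tree with expected payment at most $K$. By continuity, such a tree exists against every $\mu$. The minimax theorem yields a distribution over trees with expected payment at most $K$ for each $f$. ∎

**Implication:** Suppose that some learner always identifies $f$ with $q(f)$ yes/no questions of any kind, in expectation. Kraft's and Jensen's inequalities give $\sum_f2^{-q(f)}\le1$. Theorem 1 with $w=2^{-q}$ then matches that learner on every target using only labels, up to the factor $c$ and the additive term.

For uniform weights and $L=\log|H|$, take $R$ to be the allowed value closest to $s\sqrt{\log(2s)/L}$. This gives

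$$O\big(L+s\sqrt{L\log 2s}+s\log^22s\big) \tag{8}$$

expected queries. For large $s$, this is of smaller order than the halving bound $(s/\log s)L$ as soon as $L\gg\log^3s$.

We next choose the weights using the source.

**Theorem 2.** *Let $\mathcal H$ have star number $s<\infty$ and VC dimension $d$, let the target be realizable, and let $\varepsilon\in(0,1)$. Given any prior $\pi$ and classifier $h_S$, a learner can draw $m=\lceil s/\varepsilon\rceil$ unlabeled points, recover all of their labels almost surely, and return a hypothesis with expected target error at most $\varepsilon$. Its expected number of queries is at most*

$$c\,\min\Big\{\log\frac1{\pi\{g:\mathrm{err}_T(g)\le\varepsilon\}},\ \ d\log\Big(1+\frac\Delta\varepsilon\Big)\Big\}+O(s^2\log 2s),$$

*where $\Delta=\mathrm{err}_T(h_S)$. The learner needs to know neither $\Delta$ nor $\mathcal D_T$.*

*Proof.* Let $H$ be the set of labelings of the pool by $\mathcal H$, and let $|g-h|$ denote Hamming distance on the pool. Let $N_j$ consist of the members of $H$ within distance $2^j$ of $h_S$. Define

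$$w_1(h)=\tfrac12\,\mathbb E_{g\sim\pi}(2es)^{-|g-h|},\qquad w_2(h)=\sum_{j\ge0:\ h\in N_j}\frac1{(j+1)(j+2)|N_j|}.$$

Both are positive and have sum at most one, the first by Lemma 1(c). Fix $c'\in(c_0,c)$. Apply Theorem 1 with $c'$ in place of $c$, with $R=c'$ and $w=(w_1+w_2)/2$. Return any hypothesis consistent with the recovered labeling $f$. The argument of Lemma 1(b) bounds its expected error by $s/(m+1)\le\varepsilon$.

It remains to bound $c'\,\mathbb E\log(1/w_i(f))$ for $i=1,2$. Let $B=\{g:\mathrm{err}_T(g)\le\varepsilon\}$ and suppose $\pi(B)>0$. Jensen's inequality gives

$$\log\frac1{w_1(f)}\le1+\log\frac1{\pi(B)}+\log(2es)\;\mathbb E_{g\sim\pi(\cdot\mid B)}|g-f|.$$

Averaged over the pool, the last expectation is at most $m\varepsilon\le s+1$. This proves the first bound.

For the second, let $j$ be the least index with $f\in N_j$. By Lemma 1(c),

$$c'\log\frac1{w_2(f)}\le c'\big(dj+d\log 2s+2\log(j+2)\big)\le c\,dj+O(d\log 2s).$$

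Since $2^j\le2|h_S-f|+1$, Jensen's inequality gives

$$\mathbb E\,j\le\log(2m\Delta+1)\le\log(1+\Delta/\varepsilon)+\log(2s+2).$$

The claim follows from $d\le s$. ∎

**Corollary 1.** *In the setting of Theorem 2, let $\mathcal A$ be any procedure that uses the source data, knows $\mathcal D_T$, and asks arbitrary yes/no questions about $f_T$. There is a prior, determined by $\mathcal A$ and these inputs, with the following property. On any realizable target where $\mathcal A$, with probability at least $1/2$, stops within $n$ questions and has error at most $\varepsilon$, the learner of Theorem 2 uses at most $cn+O(s^2\log 2s)$ labels in expectation.*

*Proof.* Answer the questions of $\mathcal A$ with fair coin flips, and let $\pi$ be the law of its output. Assign runs that never stop to an arbitrary classifier. A successful run of length at most $n$ is reproduced with probability at least $2^{-n}$. Hence $\pi\{g:\mathrm{err}_T(g)\le\varepsilon\}\ge2^{-n-1}$. ∎

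**Implication:** For realizable targets and finite star number, this answers both questions of [1]. The learner ends with the same labeled sample that a passive learner would have, so the source affects only the number of queries. By (1), each halving of the transfer error bound saves about $cd$ labels in our guarantee, until that bound reaches $\varepsilon$. Since $\Delta\le1$, even an adversarial source costs at most $cd\log(1/\varepsilon)+O(s^2\log 2s)$ labels. There is no mixing weight to tune.

### E. Classes of infinite star number

Some classes, such as intervals, have infinite star number but still admit exponential rates on each fixed target. A *star tree* [11] places $j$ points with reference labels at each node of depth $j-1$. That node has $j$ children, and the $i$th child represents flipping only the $i$th label. The labels along every finite path must be realized by a single member of $\mathcal H$.

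Fix $\mathcal D_T$ on a countably generated $\sigma$-algebra. Let $\overline{\mathcal H}$ be the set of realizable targets with the distance $\mathcal D_T\{f\ne g\}$, modulo null sets. This is a separable metric space. Its *packing dimension* $\dim\overline{\mathcal H}$ is the infimum of those $\alpha$ for which it is a countable union of sets, each with $\varepsilon$-covering numbers $O(\varepsilon^{-\alpha})$.

**Lemma 3.** *If $\mathcal H$ has no infinite star tree, there are countable classes $\mathcal H_1,\mathcal H_2,\dots$, each of finite star number outside a null set, such that every $f\in\overline{\mathcal H}$ is realizable by one of them.*

*Proof.* Call $f_1,\dots,f_j$ a *thick star* if there are labels $y_l$ and sets $A_l$ of positive measure such that, throughout $A_l$, $f_i\ne y_l$ exactly when $i=l$. Call a subset of $\overline{\mathcal H}$ *tame* if its thick stars have bounded size.

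Take a countable dense subset of a tame set. Delete every null set that is defined by prescribing the labels of finitely many of its members. There are countably many such sets, and every remaining star is thick. It therefore suffices to cover $\overline{\mathcal H}$ by countably many tame sets.

Let $U$ be the union of all open sets that have such a cover. By separability, $U$ has one too. Suppose that $F=\overline{\mathcal H}\setminus U$ is nonempty. No open ball centered in $F$ meets $F$ in a tame set, since its center would then lie in $U$.

Build a tree of functions $f_v\in F$, expanding nodes in breadth-first order. Give a node $v$ at depth $j-1$ children that form a thick star of size $j$, with sets $A_{v,1},\dots,A_{v,j}$. They can be chosen arbitrarily close to $f_v$. At the $n$th node $u$, make the distances from $f_u$ to its children sum to less than $2^{-n-1}\mathcal D_T(A_{v,l})$, for all proper ancestors $v$ and all $l$.

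On at least half of $A_{v,l}$, every proper descendant of $v$ then agrees with all of its own children. Choose $x_{v,l}$ there. Each $f_u$ is the almost everywhere limit of a sequence from $\mathcal H$, so we may also require all of these countably many sequences to converge at $x_{v,l}$.

For a path ending at $u$, the function $f_u$ realizes the required labels along the path. Hence so does a member of $\mathcal H$. This is an infinite star tree, a contradiction. ∎

Call a number $r$ *achievable* if some learner, given $\mathcal D_T$ and $\varepsilon$, satisfies the following for every $f_T\in\overline{\mathcal H}$ as $\varepsilon\to0$:

$$\mathbb P\{\mathrm{err}_T>\varepsilon\}\to0,\qquad\limsup\frac{\mathbb E[\text{queries}]}{\log(1/\varepsilon)}\le r .$$

The infimum $r^*$ of the achievable numbers is the asymptotic price, in labels, of halving the error.

**Theorem 3.** *If $\mathcal H$ has no infinite star tree, then for every known marginal $\mathcal D_T$,*

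$$\dim\overline{\mathcal H}\le r^*\le c_0\dim\overline{\mathcal H}.$$

*Proof.* For the lower bound, let $r$ be achievable and fix $\eta\in(0,1)$. Let $F_n$ consist of the targets on which, for all $j\ge n$ and $\varepsilon=2^{-j}$, the learner fails with probability at most $\eta$ and makes at most $(r+\eta)j$ expected queries. These sets cover $\overline{\mathcal H}$.

Fix $j\ge n$, and draw the target uniformly from $M$ members of $F_n$ at pairwise distances above $2^{1-j}$. Given the learner's coins and unlabeled data, its answer strings form a prefix-free set. Their entropy is therefore at most their expected length. Fano's inequality gives

$$(1-\eta)\log M-1\le(r+\eta)j .$$

So $F_n$ has covering numbers $O(\varepsilon^{-(r+\eta)/(1-\eta)})$. Let $\eta\to0$.

For the upper bound, take $\alpha>\dim\overline{\mathcal H}$ and a corresponding countable family of sets. For all $i,j\ge1$, spread prior weight $1/(i(i+1)j(j+1))$ uniformly over a smallest $2^{-j}$-cover of the $i$th set. For every target, the ball of radius $\varepsilon$ then has prior mass at least $\varepsilon^{\alpha+o(1)}$.

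Put $L=\log(1/\varepsilon)$. Label $\lceil\sqrt L\rceil$ random points, and select the first class from Lemma 3 that is consistent with them. Run Theorem 2 on that class with a fresh pool and accuracy $\varepsilon/L$. Abort at an inconsistency or after $L^2$ queries.

Let $\mathcal H_{j^*}$ be the first class that realizes the target. Each earlier class has finite VC dimension and positive distance from the target. By the VC bound, one of them is selected with probability $e^{-\Omega(\sqrt L)}$, with target-dependent constants. This event contributes $o(1)$ expected queries.

Otherwise $\mathcal H_{j^*}$ is selected almost surely, and the expected number of queries is at most $(c\alpha+o(1))L$. By Markov's inequality, aborting and having error above $\varepsilon$ each have probability $O(1/L)$. Let $c\downarrow c_0$ and $\alpha\downarrow\dim\overline{\mathcal H}$. ∎

## IV. Examples

In place of experiments, we examine three families on which the bounds can be evaluated.

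### A. Domains

**Source scores:** Each of $p$ source models supplies a real-valued score, and the target thresholds one of them. The class is a union of $p$ nested families. A star uses at most two hypotheses from each, since the middle one of three nested hypotheses never differs from both others at the same point. Thus $s\le2p$.

**Separate thresholds:** The domain consists of $d$ unit intervals of equal mass, each with the uniform distribution and its own threshold $\theta_i$. The VC dimension is $d$ and $s\le2d$. The distance between two hypotheses is $\|\theta-\theta'\|_1/d$.

**A star:** Take any class with a star of size $s\ge9$, and let $\varepsilon\le1/(4s)$. Put mass $4\varepsilon$ on each of $x_2,\dots,x_s$ and the rest on $x_1$.

### B. Results

For source scores, a pool of $m=\lceil2p/\varepsilon\rceil$ points has at most $p(m+1)$ labelings. Theorem 1 gives expected error $\varepsilon$ with $\frac54\log(1/\varepsilon)+O(p^2\log 2p)$ expected labels, for every marginal. The price of accuracy does not grow with the number of sources.

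The other two families show that a term of each kind in Theorem 2 is needed. Consider any learner with expected error at most $\varepsilon$ on the targets described below.

For separate thresholds, let $\theta$ be uniform on $[0,\Delta]^d$ and let $h_S$ have all thresholds at zero, so that its error is at most $\Delta$. The parameter $\hat\theta$ nearest to the learner's output satisfies $\mathbb E\|\theta-\hat\theta\|_1\le2\varepsilon d$. The Laplace law maximizes entropy for a given mean absolute value, so $\theta-\hat\theta$ has differential entropy at most $d\log(4e\varepsilon)$. The answers must therefore carry at least

$$d\log\frac{\Delta}{4e\varepsilon}$$

bits about $\theta$, and the expected number of queries is at least as large. On this family, the leading term of Theorem 2 is optimal within the factor $c$.

For the star, we use the standard argument [2], [6]. Draw the target uniformly from the $n=s-1$ hypotheses $h_2,\dots,h_s$. The source classifier $h_S=h_2$ has error at most $8\varepsilon$. Fix the learner's randomness and consider its run on the reference labels.

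The first $n/4$ queries of that run expose at most a quarter of the targets. If the run stops by then, its output has error below $4\varepsilon$ for at most one of the other targets. By Markov's inequality, error at least $4\varepsilon$ has probability at most $1/4$. So the learner makes more than $n/4$ queries with probability at least $1-\frac14-\frac18-\frac14=\frac38$.

Thus an additive cost $\Omega(s)$ survives even a source whose error is within a constant factor of the goal. This example has only $s-1$ possible targets. Hence no class of infinite star number has a distribution-free label bound of the form constant times entropy plus constant.

## V. Discussion

For realizable targets and finite star number, the cost of active learning separates into two parts. One is the information that the source has not supplied, which label queries obtain at no more than $\frac54$ labels per bit. The other is blind search. It may occur at any time during the run, but its expected total is bounded in terms of the star number alone. Transfer reduces the first part bit by bit, while a source that is merely close to the target cannot always remove the second.

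Two quantitative gaps remain. The best price per bit lies between $1$ and $c_0$, and the best additive term lies between orders $s$ and $s^2\log s$. The purely additive bound improves on halving only when $\log|H|$ exceeds about $s\log^2s$, and (8) covers the intermediate range. We do not know whether $O(s+\log|H|)$ queries always suffice.

Our learner also needs noise-free target labels and works with all labelings of a pool, whereas the learner of [1] tolerates noise and uses only weighted risk minimization. It remains open whether the cold start is additive under either of those requirements.
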